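# Median flats for block norms

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $R^n$ carry a block norm whose unit ball has $G$ vertices. A median $k$-flat of $M$ weighted points $x_m$ is a $k$-dimensional affine subspace $F$ minimizing

$$f(F)=\sum_{m=1}^M w_m\,d(x_m,F).$$

For $k=0$ and $k=n-1$ it can be found in time linear in $M$. We treat the remaining cases $1\le k\le n-2$, with $n$ fixed. Put $D=(k+1)(n-k)$, so that $D=4$ for lines in $R^3$.

We give an exact algorithm that takes $G^{O(1)}M^D\log^{O(1)}M$ time on a real RAM. If the norm is part of the input, the exponent $D$ cannot be lowered unless Max-SAT, with polynomially many clauses of unrestricted length, can be solved exponentially faster than by exhaustive search. With the same proviso, no fixed rational block norm admits an exponent below $k+1$. Unconditionally, we show that for a fixed block norm the sublevel sets of $f$ have $O(M^D)$ components, and that an explicit norm attains this bound.

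## 1 Introduction

Our subject is the approximation of a finite weighted point set in $R^n$ by a flat of prescribed dimension, where the error is the sum of distances. The question has a history in three areas.

1. In *location theory* the flat is a facility, such as a shaft serving deposits of ore [BJS02]. Distances are often measured by a *block norm*, that is, a norm whose unit ball is a polytope. Martini and Schöbel [MS98] showed that median hyperplanes for block norms can be found in linear time. At the end of their paper they proposed the study of flats of smaller dimension.

2. In *robust statistics* the version with linear subspaces and the rectangular norm is known as $l_1$ low-rank approximation. It is NP-hard when the dimension is part of the input [GV18], and approximation algorithms are available [SWZ17].

3. In *computational geometry* one fixes the dimension and asks for the best exponent of the number of points. The survey [KM93] covers hyperplanes in Euclidean space.

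Throughout, $n$ and $k$ are fixed with $1\le k\le n-2$, and

$$r=n-k\ge2,\qquad D=(k+1)r.$$

Thus $D$ is the dimension of the space of $k$-flats. The unit ball $B$ of the norm $\|\cdot\|$ is a centrally symmetric polytope with $G$ vertices. Given demand points $x_1,\dots,x_M$ with weights $w_m>0$, we want to minimize

$$f(F)=\sum_m w_m\,d(x_m,F),\qquad d(x,F)=\min_{z\in F}\|x-z\|,$$

over all $k$-flats $F$. The *sublevel sets* $\{F:f(F)\le\text{const}\}$ are compact, so the minimum exists.

We write $|\cdot|$ for the largest absolute value of an entry of a vector or matrix, and $e_i$ for unit column vectors.

**Definition 1** *Write points as $x=(s,\xi)\in R^k\times R^r$. For an $r\times(k+1)$ matrix $Z=(b\,|\,A)$ with first column $b$, let*

$$F_Z=\{(s,\,b+As):s\in R^k\}.$$

*The residual of $x$ with respect to $F_Z$ is $\operatorname{res}(x)=\xi-b-As$.*

In particular $F_0=R^k\times\{0\}$. Every $k$-flat has the form $F_Z$ after a permutation of the coordinates.

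Our lower bounds on running times are reductions from the following problem.

> **Max-SAT.** Given a formula in conjunctive normal form with $\nu$ variables and $\nu^{O(1)}$ clauses of unrestricted length, find the largest number of clauses that can be satisfied simultaneously.

We prove three results.

- A median $k$-flat can be computed exactly in $G^{O(1)}M^D\log^{O(1)}M$ time (Theorem 3).
- Assume that Max-SAT has no $O(2^{(1-\varepsilon)\nu})$ algorithm for any $\varepsilon>0$. Then the exponent $D$ is optimal when the norm is part of the input. Moreover, *every* fixed block norm with rational vertices needs an exponent of at least $k+1$ (Theorem 2). So the linear time algorithm of [MS98] extends to no intermediate dimension, for any such norm.
- Without any assumption, $f$ can have $\Omega(M^{k+1})$ separate local minima for every block norm, and $\Omega(M^D)$ for one explicit block norm (Theorem 1).

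As is customary, the algorithm is stated for the real RAM and the reductions for the word RAM. In the reductions, *solving* the problem only means the following: for each constant $c$, given rational data with at most $c\log M$ bits per number, compute $\min f$ up to an error $M^{-c}$.

Section 2 reviews earlier work. In Sections 3 and 4 we describe $f$ to second order near a flat and find a concave term in it. Section 5 turns this term into lower bounds, and Section 6 contains the algorithm. Open questions are collected at the end.

## 2 Known results for points, hyperplanes and lines

For $k=0$ and a fixed block norm, $f$ is convex and piecewise linear, and the method of Zemel [Zem84] minimizes it in linear time. For $k=n-1$, it is shown in [MS98] that all distances to a given hyperplane can be measured along a single vertex direction of $B$. The problem therefore splits into $O(G)$ convex problems and takes $O(GM)$ time. This compares with $O(M^n)$ for the classical Euclidean algorithms [KM93].

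Brimberg, Juel and Schöbel [BJS02] studied median lines in $R^3$, including restricted models with vertical lines or horizontally measured distances. The unrestricted Euclidean problem was treated by branch and bound in [BCSS11]. For block norms and $1\le k\le n-2$ we know of no earlier determination of the exponent of $M$.

Several ideas used below have predecessors.

- The nested zigzag in Lemma 6 is modelled on the zonotopes with large planar sections of Rörig, Witte and Ziegler [RWZ09].
- Lemma 4 is a polyhedral relative of Kakutani's characterization of Euclidean spaces by projections of norm one [Kak39].
- Approximating a clause by a Chebyshev polynomial is a standard device, see Nisan and Szegedy [NS94].
- The Chinese remainder theorem was used in reductions to geometric problems by Chen [Che20].

The closest hardness result that we know concerns differences of sums of absolute values of affine functions. Froese, Grillo, Hertrich and Stargalla [FGHS26] show that testing such a function for a positive value is W[1]-hard in the dimension. In our problem all weights are positive, so the concave part has to come from the geometry of $B$.

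The choice of Max-SAT needs a comment. The 3SUM hypothesis was refuted in 2026 [AV26]. Recent preprints also give subexponential algorithms for satisfiability with clauses of *bounded* length, see [ETH26] and the references there. We therefore use neither the exponential time hypothesis nor its strong form for bounded clause length. For polynomially many clauses of unrestricted length we know of no $O(2^{(1-\varepsilon)\nu})$ algorithm, even for deciding satisfiability. Theorem 2 is stated as an implication, so its validity does not depend on this.

## 3 Distances near a regular flat

Fix linear coordinates $R^n=R^k\times R^r$, and let $B_0\subset R^r$ be the projection of $B$.

**Definition 2** *The coordinates are regular if, for every $\xi\in R^r$, the function $s\mapsto\|(s,\xi)\|$ has a unique minimizer $h(\xi)$.*

We assume regularity in this section. For a facet $\Phi$ of $B_0$, the set $\hat\Phi=\{(h(\xi),\xi):\xi\in\Phi\}$ is the face of $B$ lying over $\Phi$. Hence $h$ is given on the cone over $\Phi$ by a $k\times r$ matrix $\delta_\Phi$. Let $\eta_\Phi$ be the row vector that equals $1$ on $\Phi$.

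A *ridge vector* is a nonzero multiple of $\eta_\Phi-\eta_{\Phi'}$, where $\Phi$ and $\Phi'$ are adjacent facets. Equivalently, it is an edge direction of the polar polytope of $B_0$.

In this section $c$ and $C$ denote sufficiently small and sufficiently large positive numbers depending on $B$. If the vertices of $B$ are rational with $L$ bits, these numbers can be taken as $2^{-O(L)}$ and $2^{O(L)}$, independently of $G$. Indeed, $\eta_\Phi$ and $\delta_\Phi$ are determined by $r$ vertices. Each gap or bound used below is likewise obtained from boundedly many vertex coordinates by boundedly many arithmetic operations.

**Lemma 1** *For $|A|\le c$ put $\eta_\Phi(A)=\eta_\Phi(I-A\delta_\Phi)^{-1}$. Then, for all $b$ and $x$,*

$$d(x,F_Z)=\max_\Phi\ \eta_\Phi(A)\operatorname{res}(x).$$

Proof: Consider the functional $y_\Phi(s,\xi)=\eta_\Phi(A)(\xi-As)$. It equals $1$ on $\hat\Phi$. At the other vertices of $B$ it is less than $1$ when $A=0$, and hence when $|A|\le c$. So $y_\Phi\le\|\cdot\|$. Since $y_\Phi(x-z)=\eta_\Phi(A)\operatorname{res}(x)$ for all $z\in F_Z$, we obtain "$\ge$".

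Conversely, the map $\xi'\mapsto\operatorname{res}(x)+Ah(\xi')$ is a contraction. Its fixed point $\xi'$ lies in the cone over some facet $\Phi$, and then $\xi'=(I-A\delta_\Phi)^{-1}\operatorname{res}(x)$. The point $x-(h(\xi'),\xi')$ has residual $0$, so

$$d(x,F_Z)\le\|(h(\xi'),\xi')\|=\eta_\Phi\xi'=\eta_\Phi(A)\operatorname{res}(x).\qquad\text{q.e.d.}$$

Let $v_\Phi$ be a relatively interior point of $\hat\Phi$. For adjacent facets let $v_{\Phi\Phi'}$ be a relatively interior point of $\hat\Phi\cap\hat\Phi'$. In each case we take the mean of a maximal affinely independent set of vertices of the face.

**Lemma 2** *Let $\lambda>0$ and $|A|\le c$, and suppose $|\operatorname{res}(x)|,|\operatorname{res}(x')|\le c\lambda$. Then*

$$d(x+\lambda v_\Phi,F_Z)+d(x'-\lambda v_\Phi,F_Z)=2\lambda+\eta_\Phi(A)\big(\operatorname{res}(x)-\operatorname{res}(x')\big),\tag{1}$$

$$d(x+\lambda v_{\Phi\Phi'},F_Z)+d(x-\lambda v_{\Phi\Phi'},F_Z)=2\lambda+\big|(\eta_\Phi(A)-\eta_{\Phi'}(A))\operatorname{res}(x)\big|.\tag{2}$$

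*Without the assumption on the residuals, (1) holds with "$\ge$".*

Proof: Let $v$ be $v_\Phi$ or $v_{\Phi\Phi'}$. At the point $x+\lambda v$, the term of a facet $\Psi$ in Lemma 1 is $\lambda y_\Psi(v)+\eta_\Psi(A)\operatorname{res}(x)$. Here $y_\Psi(v)=1$ if $v\in\hat\Psi$. Otherwise $y_\Psi(v)$ is less than $1$ and bounded away from $1$. For small residuals the maximum is therefore attained at a facet with $v\in\hat\Psi$, and for arbitrary residuals these facets give lower bounds. The points $x-\lambda v$ and $x'-\lambda v$ are treated in the same way, using $\eta_{-\Psi}(A)=-\eta_\Psi(A)$. Adding the two distances gives the assertions. q.e.d.

Pairs of type (2) produce absolute values. Pairs of type (1) produce smooth functions, and we combine them so that their linear parts cancel.

**Definition 3**

1. *Let $\Phi_j$ be facets and $u_j\in R^k$ vectors, at most $2r^2$ in number, such that the matrix $\sum_ju_j\eta_{\Phi_j}$ is zero. Then*
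$$Q(A)=-\sum_j\eta_{\Phi_j}A\,\delta_{\Phi_j}A\,u_j$$
*is called a curvature form. For an $r\times(k+1)$ matrix $X$, we write $Q(X)$ for its value on the last $k$ columns of $X$.*

2. *A function $\Gamma(X)$ is admissible if it is the sum of an affine function and finitely many terms $w|yXp-\gamma|$. Here $w\ge0$, $y$ is a ridge vector, $p\in R^{k+1}$ and $\gamma\in R$.*

**Lemma 3** *Suppose that $e_1^T,\dots,e_r^T$ are ridge vectors, and let $Q$ be a curvature form. There are $0<R_0\le1\le R$, depending only on $B$ and the coordinates, with the following property.*

*For every admissible $\Gamma$ with $S$ terms and every $\omega>0$, there are numbers $f_0$ and $0<\tau\le1$ and a set of $2S+O(1)$ weighted points such that:*

1. *every flat with $f(F)\le f(F_0)+\tau$ has the form $F_{\tau X}$ with $|X|\le R$;*
2. *$f(F_{\tau X})\ge f_0+\tau^2(\Gamma(X)+Q(X)-\omega)$ for $|X|\le R$;*
3. *$f(F_{\tau X})\le f_0+\tau^2(\Gamma(X)+Q(X)+\omega)$ for $|X|\le R_0$.*

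Proof: Let $o_0=0$ and $o_i=(e_i,0)$ for $1\le i\le k$, and put $\Delta(F)=\sum_id(o_i,F)$. If $\Delta(F)\le c$, then $F$ contains a small perturbation of this affine basis of $F_0$. Hence $F=F_Z$ with $|Z|\le C_1\Delta(F)$, for some $C_1\ge1$. Put $R=(2k+3)C_1$ and $R_0=c/2$.

For all points $x$ and all flats $F$ we have

$$d(x,F)\ge d(x,F_0)-C(1+|x|)\Delta(F).\tag{3}$$

For small $\Delta(F)$ this follows from Lemma 1. Otherwise the right side is negative once $C$ is large enough.

Next we normalize $\Gamma$ on $\{|X|\le R\}$. Its linear part is a sum of $r$ functions $e_i^TXp$, and each of them equals $|e_i^TXp+\gamma|-\gamma$ for large $\gamma$. If a vector $p$ has first entry zero, we replace that entry by a tiny positive number. This changes $\Gamma$ by at most $\omega/2$ in total. After rescaling we may thus assume

$$\Gamma(X)=\text{const}+\sum_mw_m\,|y_m(\zeta_m-X\bar s_m)|.$$

Here $\bar s_m$ is the column $(1,s_m)$, $\zeta_m\in R^r$, and $y_m=\eta_\Phi-\eta_{\Phi'}$ for adjacent facets depending on $m$.

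The demand points form three groups:

- (a) the points $o_i\pm\tau v_\Phi$ for $0\le i\le k$ and one fixed facet $\Phi$, with weight $W$;
- (b) for each term of $Q$, the points $(u_j,0)+v_{\Phi_j}$ and $-v_{\Phi_j}$, with weight $1$;
- (c) for each term of $\Gamma$, the points $(s_m,\tau\zeta_m)\pm v_{\Phi\Phi'}$, with weight $\tau w_m$.

For small $\tau$, the weighted sum of $1+|x|$ over group (c) is at most $1$. By (3) we can then choose $W\ge1$, independently of $\Gamma$ and $\tau$, so that the contribution of (b) and (c) drops by at most $W\Delta(F)$ when $F_0$ is replaced by $F$.

Group (a) contributes $2(k+1)W\tau$ at $F_0$. By convexity of $d(\cdot,F)$ it contributes at least $2W\Delta(F)$ at $F$. Hence

$$f(F)-f(F_0)\ge W\big(\Delta(F)-2(k+1)\tau\big).$$

So $f(F)\le f(F_0)+\tau$ implies $\Delta(F)\le(2k+3)\tau$. For small $\tau$ this proves part 1.

Now let $Z=\tau X$ with $|X|\le R$. By (1), group (a) contributes at least $2(k+1)W\tau$, with equality if $|X|\le R_0$.

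Again by (1), group (b) contributes

$$\sum_j\big(2-\eta_{\Phi_j}(A)Au_j\big)=\text{const}-\sum_j\eta_{\Phi_j}Au_j+\tau^2Q(X)+O(\tau^3).$$

The linear term is the trace of $A\sum_ju_j\eta_{\Phi_j}$, so it vanishes.

The residual of $(s_m,\tau\zeta_m)$ is $\tau(\zeta_m-X\bar s_m)$, and $\eta_\Phi(A)=\eta_\Phi+O(\tau)$. By (2), group (c) contributes $\tau^2\Gamma(X)+O(\tau^3)$ plus a term independent of $X$.

Choose $\tau$ so small that the two errors total at most $\tau^2\omega/2$. This gives parts 2 and 3. q.e.d.

The factors hidden in $O(\tau^3)$ are polynomial in $C$, $R$, $S$ and the sizes of the data. So if $B$, the $u_j$, $\Gamma$ and $\omega$ are given by rationals with $O(L)$ bits, and $S\le2^{O(L)}$, then $\tau$ and the weighted points need only $O(L)$ bits.

## 4 Curvature of block norms

If $h$ is linear, then all $\delta_\Phi$ coincide and every curvature form vanishes. This is what happens for hyperplanes, where $B_0$ is a segment, and it accounts for the convex subproblems in [MS98]. We now show that no block norm behaves in this way in all directions when $r\ge2$.

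**Definition 4** *Let $1\le\ell\le r$. Regular coordinates are $\ell$-curved if $e_1^T,\dots,e_r^T$ are ridge vectors and there is a curvature form with*

$$Q(A)=-(a_1^2+\dots+a_\ell^2)$$

*whenever the first column of $A$ is $(a_1,\dots,a_\ell,0,\dots,0)^T$ and its other columns are zero.*

**Lemma 4** *Every block norm has $1$-curved coordinates. They can be chosen rational if $B$ is rational.*

Proof: We first look for a projection in which $r+1$ linearly independent vertices of $B$ remain vertices.

Since $r\le n-1$, the ball $B$ has a proper face $\Pi$ of dimension $r$. Let the functional $g$ expose $\Pi$, and let $V$ be the direction space of $\Pi$. Choose $e\in V$ parallel to no facet of $\Pi$. There are at least $r+1\ge3$ facets. After possibly replacing $e$ by $-e$, two of them have outer normals that are positive on $e$.

The vertices of these two facets affinely span the affine hull of $\Pi$. Choose affinely independent $v_0,\dots,v_r$ among them. They are linearly independent, because that affine hull misses the origin.

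Perturbing the two normals, we find functionals $g_i$ on $V$ with $g_i(e)=1$ that expose the vertices $v_i$ of $\Pi$. Extend them to $R^n$ by one fixed projection onto $V$. For small $\varepsilon>0$, the functional $g+\varepsilon g_i$ exposes $v_i$ in $B$. These $r+1$ functionals lie in an affine space of dimension $r-1$, so they vanish on a common $k$-dimensional subspace.

If a subspace $F_0$ is close to that one, there are nearby functionals that vanish on $F_0$ and still expose the $v_i$. Thus the $v_i$ project along $F_0$ to vertices of $B_0$.

Choose such an $F_0$ rational and generic, in the sense that it is complementary to every $r$-dimensional subspace spanned by vertices of $B$ and differences of vertices. A face exposed by a nonzero functional vanishing on $F_0$ then has dimension at most $r-1$. So the face over each facet of $B_0$ projects bijectively, which is regularity.

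Fix a facet $\Phi_0$ of $B_0$. The linear hull of $\hat\Phi_0$ has dimension $r$, so some $v=v_i$ lies outside it. The vector $v$ and the direction space of $\hat\Phi_0$ span an $r$-dimensional subspace, which is complementary to $F_0$. Therefore the functional that vanishes on $F_0$ and equals $1$ on $\hat\Phi_0$ does not vanish at $v$.

Take for $R^r$ a complement of $F_0$ that contains $v$. Then $v$ is a vertex of $B_0$, and $h(v)=0$. The edges of the corresponding facet of the polar polytope supply $r-1$ independent ridge vectors vanishing at $v$. Some further ridge vector does not vanish at $v$. Use these $r$ vectors as coordinate functionals, ordered and scaled so that $v=(0,e_1)$.

We now have $\eta_{\Phi_0}e_1\ne0$ and $\delta_{\Phi_0}e_1\ne0$, while $\delta_\Phi e_1=0$ for every facet $\Phi$ containing $e_1$. Choose the basis of $F_0$ so that $\delta_{\Phi_0}e_1$ is its first vector.

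The normals of the facets at a vertex span the dual space. Hence $\eta_{\Phi_0}=\sum_{j=1}^r\lambda_j\eta_{\Phi_j}$ for suitable facets $\Phi_j$ containing $e_1$. Put

$$u_0=e_1/(\eta_{\Phi_0}e_1)\in R^k,\qquad u_j=-\lambda_ju_0.$$

Then $\sum_{j=0}^ru_j\eta_{\Phi_j}=0$. If $A_{11}=a_1$ is the only nonzero entry of $A$, the terms of $Q$ with $j\ge1$ vanish, and the term $j=0$ gives $Q(A)=-a_1^2$. q.e.d.

Curvature in all $r$ directions can be obtained explicitly. For a finite set $Y\subset\mathbb Z^r$ of row vectors containing $\{-2,\dots,2\}^r$, define the block norm

$$\|(s,\xi)\|_Y=\max_{0\le i\le r}|s_1-2\xi_i|+\sum_{j=2}^k|s_j|+\sum_{y\in Y}|y\xi|,\qquad\text{where }\xi_0=0.\tag{4}$$

It is linear on the chambers of an arrangement of $\#Y+O(1)$ hyperplanes. So its unit ball has $(\#Y)^{O(1)}$ vertices, and these can be listed in polynomial time.

**Lemma 5** *For the norm (4) the standard coordinates are $r$-curved, and every nonzero $y\in Y$ is a ridge vector.*

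Proof: The unique minimizer in $s$ is $h(\xi)=(\max_i\xi_i+\min_i\xi_i)e_1$, where $0\le i\le r$. The norm with unit ball $B_0$ is

$$\max_i\xi_i-\min_i\xi_i+\sum_{y\in Y}|y\xi|.$$

It is linear on each chamber of the hyperplanes $y\xi=0$, and it has a kink across each of them. So these chambers are the cones over the facets of $B_0$. This proves the assertion about ridge vectors.

Fix $i\in\{1,\dots,r\}$ and choose $j\in\{1,\dots,r\}$ with $j\ne i$. The lines through $\xi'=e_j-e_i$ and $\xi''=(1,\dots,1)^T+e_j$ are intersections of hyperplanes of the arrangement. Hence $\xi'$ and $\xi''$ are positive multiples of vertices of $B_0$. Near $\xi'$ we have $h(\xi)=(\xi_i+\xi_j)e_1$, and near $\xi''$ we have $h(\xi)=\xi_je_1$.

Write $e_i^T=\sum\lambda'_\Phi\eta_\Phi$ with $r$ facets at the first vertex, and $e_i^T=\sum\lambda''_\Phi\eta_\Phi$ with $r$ facets at the second. Assign to these facets the vectors $u=\lambda'_\Phi e_1$ and $u=-\lambda''_\Phi e_1$, respectively. The condition of Definition 3 holds. If $A$ has first column $a$ and is zero elsewhere, the resulting form has the value

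$$-a_i(a_i+a_j)+a_ia_j=-a_i^2.$$

Summing over $i$ finishes the proof. q.e.d.

## 5 Lower bounds

An $\ell$-curved norm supplies $\ell$ concave directions. The main step is to let each of them carry $k+1$ independent integer variables.

Let $N\ge2$ be an integer. Let $T$ be the box of real matrices $t=(t_{ij})$, $1\le i\le\ell$, $0\le j\le k$, with entries in $[0,N-1]$. Put

$$\beta_j=(8N)^{-j},\qquad a_i(t)=\sum_{j=0}^k\beta_jt_{ij},\qquad\alpha=\beta_k^2/16.$$

The discrete problem to be simulated is the minimization of

$$E(t)=\sum_{\kappa=1}^K\psi_\kappa(y_\kappa\,t\,p_\kappa)$$

over the integer points of $T$. Here $y_\kappa\in\mathbb Z^\ell$ are nonzero rows, $p_\kappa\in\mathbb Z^{k+1}$ are columns, and $\psi_\kappa:\mathbb Z\to\mathbb Z$ are bounded functions, which we interpolate linearly between the integers. Let $U\ge1$ bound all $|\psi_\kappa|$, and let $\Lambda\ge1$ bound all sums $\sum_{i,j}|y_{\kappa i}p_{\kappa j}|$. We write $y_\kappa^\pm$ and $p_\kappa^\pm$ for the vectors obtained by arbitrary sign changes of the entries.

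**Lemma 6** *There are a number $0<\lambda\le\alpha$ and a function $\Gamma_0(t)$ with the following properties.*

1. *$\Gamma_0$ is the sum of an affine function and $O((K+1)\Lambda N)$ terms $w|y\,t\,p-\gamma|$, where $w\ge0$ and $y$ is a unit row vector or some $y_\kappa^\pm$.*
2. *If $t\in T$ and $t^*$ is obtained by rounding its entries to nearest integers, then*
$$\Gamma_0(t)-\sum_ia_i(t)^2\ \ge\ \lambda E(t^*)+\alpha|t-t^*|,$$
*with equality if $t=t^*$.*

Proof: Let $\varphi$ be the function of period $1$ with $\varphi(x)=x(1-x)$ on $[0,1]$. It is even, and it is at least half the distance from $x$ to $\mathbb Z$. It is also subadditive: for $x,x'\in[0,1]$, the difference $\varphi(x)+\varphi(x')-\varphi(x+x')$ equals $2xx'$ or $2(1-x)(1-x')$. The function $\chi(x)=\varphi(x)+x^2$ is piecewise linear, and its slope increases by $2$ at each integer.

Define the linear forms $z_{ij}=4\beta_j^{-1}\sum_{l>j}\beta_lt_{il}$. On $T$ they take values in $[0,1]$. Expanding the square gives

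$$a_i^2=\sum_j\frac{\beta_j^2}{2}\Big(t_{ij}(t_{ij}+z_{ij})+t_{ij}^2\Big).\tag{5}$$

On $T$ we have

$$\begin{aligned}\Theta_{ij}&:=\varphi(t_{ij})+\varphi(t_{ij}+z_{ij})-\varphi(z_{ij})\\&\phantom{:}=\chi(t_{ij})+\chi(t_{ij}+z_{ij})-z_{ij}-2t_{ij}(t_{ij}+z_{ij}).\end{aligned}\tag{6}$$

The first line shows that $\Theta_{ij}\ge0$, with equality when $t_{ij}$ is an integer. The second line shows that $\Theta_{ij}$ is convex and piecewise linear apart from a quadratic term of the kind occurring in (5).

When we sum over all $2^{\ell+k+1}$ sign patterns, mixed terms cancel:

$$\sum_\pm(y_\kappa^\pm\,t\,p_\kappa^\pm)^2=2^{\ell+k+1}\sum_{i,j}y_{\kappa i}^2p_{\kappa j}^2t_{ij}^2.\tag{7}$$

Put

$$\mu=\frac{\beta_k^2}{2^{\ell+k+3}(K+1)\Lambda^2},\qquad\mu_{ij}=\frac{\beta_j^2}{2}-2^{\ell+k+1}\mu\sum_\kappa y_{\kappa i}^2p_{\kappa j}^2\ \ge\ \frac{\beta_k^2}4,$$

and define

$$\Theta(t)=\sum_{i,j}\Big(\frac{\beta_j^2}{4}\Theta_{ij}+\mu_{ij}\varphi(t_{ij})\Big)+\mu\sum_\kappa\sum_\pm\varphi(y_\kappa^\pm\,t\,p_\kappa^\pm).$$

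Then $\Theta$ vanishes at the integer points, and $\Theta(t)\ge2\alpha|t-t^*|$. Let

$$\lambda=\min\Big\{\frac{\mu}{2U},\ \frac{\alpha}{2U(K+1)\Lambda}\Big\},\qquad\Gamma_0=\Theta+\lambda E+\sum_ia_i^2\quad\text{on }T.$$

Since $|E(t)-E(t^*)|\le2UK\Lambda|t-t^*|$, part 2 follows.

For part 1, use (6) for the $\Theta_{ij}$ and substitute $\varphi(x)=\chi(x)-x^2$ in the other terms. By (5) and (7), all quadratic terms of $\Gamma_0$ cancel. What remains is a linear function, positive multiples of $\chi$ applied to linear forms, and the functions $\mu\chi+\lambda\psi_\kappa$ applied to $y_\kappa tp_\kappa$. The latter are convex, since their slopes increase by at least $2\mu-4U\lambda\ge0$ at each integer.

There are $O(K+1)$ forms. Each has the required shape $y\,t\,p$ and ranges over an interval of length at most $\Lambda N$. On such an interval, a convex piecewise linear function with integer breakpoints is an affine function plus a nonnegative combination of $O(\Lambda N)$ terms $|x-\gamma|$. This representation proves part 1, and it also defines $\Gamma_0$ outside $T$. q.e.d.

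**Lemma 7** *Suppose that the coordinates are $\ell$-curved and that all vectors $(y_\kappa^\pm,0,\dots,0)$ are ridge vectors. Then one can construct $O((K+1)\Lambda N)$ weighted points and numbers $f_0$ and $\sigma>0$ such that:*

1. *$|\min f-f_0-\sigma\min E|\le\sigma/10$, where $E$ is minimized over the integer points of $T$;*
2. *if $K=0$, some sublevel set of $f$ has at least $N^{\ell(k+1)}$ components.*

Proof: Take $R_0$ and $R$ from Lemma 3, and let $0<\theta\le1$. For an $r\times(k+1)$ matrix $X$, define $t=t(X)$ by requiring that, for $i\le\ell$, row $i$ of $X$ equals

$$(\theta^2t_{i1},\ \theta a_i(t),\ \theta^2t_{i2},\ \dots,\ \theta^2t_{ik}).$$

This is the same invertible linear substitution in each of these rows. Hence every form $y\,t(X)\,p$ equals $(y,0,\dots,0)Xp'$ for some $p'$.

Let $T'$ be the set of matrices $X$ with $t(X)\in T$ whose last $r-\ell$ rows vanish. On $T'$ we have $|X|\le2\theta N$. By Definition 4 we also have

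$$\Big|Q(X)+\theta^2\sum_ia_i^2\Big|\le C_2\theta^3N^2,$$

where $C_2$ is a fixed multiple of the largest absolute coefficient of $Q$. Choose $\theta$ with $2\theta N\le R_0$ and $C_2\theta N^2\le\lambda/20$.

For arbitrary $X$, obtain $X'\in T'$ by moving each $t_{ij}$ to the nearest point of $[0,N-1]$ and setting the last $r-\ell$ rows to zero. Then $|X-X'|\le V(X)$, where

$$V(X)=\frac12\sum_{i\le\ell}\sum_j\big(|t_{ij}|+|t_{ij}-N+1|-N+1\big)+\sum_{i>\ell}\sum_j|X_{ij}|.$$

The function $V$ vanishes on $T'$. Let $W'$ be a Lipschitz constant of $\theta^2\Gamma_0(t(X))+Q(X)$ on $\{|X|\le R\}$. Then

$$\Gamma(X)=\theta^2\Gamma_0(t(X))+W'V(X)$$

is admissible, and $(\Gamma+Q)(X)\ge(\Gamma+Q)(X')$ for $|X|\le R$.

Apply Lemma 3 with $\omega=\theta^2\lambda/20$, and put $\tilde f=(f-f_0)/(\tau\theta)^2$. Lemma 6 gives two estimates. If $X\in T'$ and $t(X)$ is integral, then

$$|\tilde f(F_{\tau X})-\lambda E(t(X))|\le\lambda/10.\tag{8}$$

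Every flat with $f(F)\le f(F_0)+\tau$ is some $F_{\tau X}$ with $|X|\le R$. Writing $t'=t(X')$, and $t^*$ for its rounding, we have

$$\tilde f(F)\ge\lambda E(t^*)+\alpha|t'-t^*|-\lambda/10.\tag{9}$$

Since (9) applies to a median flat, part 1 holds with $\sigma=(\tau\theta)^2\lambda$.

For part 2 we have $E=0$. Consider the sublevel set $\{\tilde f\le\alpha/4\}$. By (8) it contains a flat for each integer point of $T$. Also $\tilde f(F_0)\ge-\alpha/10$, so all its members satisfy $f(F)\le f(F_0)+\tau$. Now (9) gives $|t'-t^*|<1/2$ throughout the set. As $t'$ is continuous, $t^*$ is constant on each component. It takes $N^{\ell(k+1)}$ different values. q.e.d.

The parameters $\lambda$, $\theta$, $W'$ and $\tau$ are chosen one after another. Each of them, and its reciprocal, can be bounded by a polynomial in the sizes of the preceding data. So if $B$ and the $u_j$ have $O(L)$ bits and $N,K,\Lambda,U\le2^{O(L)}$, then the weighted points have $O(L)$ bits and $\sigma\ge2^{-O(L)}$. The points, and $f_0$ to the accuracy needed, can be computed in time $(GL)^{O(1)}(K+1)\Lambda N$ from tables of the $\psi_\kappa$.

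**Theorem 1** *Let $1\le k\le n-2$.*

1. *For every block norm there are sets of at most $M$ weighted points for which a sublevel set of $f$ has $\Omega(M^{k+1})$ components.*
2. *For the norm (4) with $Y=\{-2,\dots,2\}^r$, the same holds with $\Omega(M^D)$ components.*

*Each of these components contains a local minimum of $f$.*

Proof: Apply part 2 of Lemma 7 with $\Lambda=1$ and $N$ proportional to $M$, using Lemma 4 for the first statement and Lemma 5 for the second. A sublevel set is compact and semialgebraic, so it has finitely many components. A minimizer of $f$ on one of them is therefore a local minimizer of $f$. q.e.d.

It remains to encode a hard problem in $E$. The coefficients of the forms $y\,t\,p$ are restricted to products $y_ip_j$, but this suffices to read any small set of variables at once.

**Lemma 8** *Let $P=P_1+\dots+P_K$ be a function of $g$ variables $\zeta_m\in\{0,\dots,2^b-1\}$, where each $P_\kappa$ is integer valued and depends on at most $q$ of them. Suppose that there are $g$ primes between $2^b$ and $2^{b+1}$. Then $\min P=\min E$ for a function $E$ as above with $K$ terms and*

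$$N=2^{(b+1)\lceil g/(\ell(k+1))\rceil},\qquad\Lambda=\ell(k+1)\,2^{2(b+1)q},$$

*where each $\psi_\kappa$ takes only values of $P_\kappa$.*

Proof: Give each variable $\zeta_m$ its own prime $\pi_m$, and distribute the variables evenly over the $\ell(k+1)$ positions $(i,j)$. If $\zeta_m$ is placed at $(i,j)$, an integer matrix $t$ assigns to it the value $(t_{ij}\bmod\pi_m)\bmod2^b$. By the Chinese remainder theorem every assignment arises from an integer point of $T$.

Fix $\kappa$ and consider only the variables of $P_\kappa$. Let $y_{\kappa i}$ be the product of the primes of those placed outside row $i$. Let $p_{\kappa j}$ be the product of the primes of those placed outside column $j$. If $\zeta_m$ is one of these variables and is placed at $(i,j)$, then

$$y_\kappa\,t\,p_\kappa\equiv y_{\kappa i}\,p_{\kappa j}\,t_{ij}\pmod{\pi_m},$$

and $y_{\kappa i}p_{\kappa j}$ is invertible modulo $\pi_m$. So the integer $y_\kappa tp_\kappa$ determines all variables of $P_\kappa$. Let $\psi_\kappa$ decode them and evaluate $P_\kappa$. q.e.d.

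**Theorem 2** *Let $1\le k\le n-2$ and $0<\varepsilon\le1$.*

1. *Suppose that, for a single block norm with rational vertices, the weighted median $k$-flat problem can be solved in time $O(M^{k+1-\varepsilon})$. Then Max-SAT can be solved in time $2^{(1-\varepsilon/(k+1))\nu+o(\nu)}$.*
2. *Suppose that the weighted problem, with the vertices of $B$ as part of the input, can be solved in time $G^{O(1)}M^{D-\varepsilon}$. Then Max-SAT can be solved in time $2^{(1-\varepsilon/D)\nu+o(\nu)}$. Only instances with $G=M^{o(1)}$ are needed.*

Proof: We may assume that $\nu$ is large and that no clause contains a variable twice. Let $q=\lceil\nu^{2/3}\rceil$, and let $\mathcal T_q$ be the Chebyshev polynomial of degree $q$. The number $z$ of true literals in a clause is an affine function of the $0/1$ variables. Put

$$P=(\nu-1)^q\sum_{\text{clauses}}\mathcal T_q\Big(\frac{\nu+1-2z}{\nu-1}\Big).$$

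For a satisfied clause the value of $\mathcal T_q$ lies in $[-1,1]$. For an unsatisfied clause it equals

$$H=\mathcal T_q\Big(\frac{\nu+1}{\nu-1}\Big)\ge\frac12\Big(\frac{\sqrt\nu+1}{\sqrt\nu-1}\Big)^q\ge\frac12\exp(2\nu^{1/6}),$$

which is more than twice the number of clauses. Hence the least number of unsatisfied clauses is the integer nearest to $\min P/((\nu-1)^qH)$.

Expand $P$ into multilinear monomials. There are $K\le(\nu+1)^q=2^{o(\nu)}$ of them. Each has degree at most $q$ and an integer coefficient with $o(\nu)$ bits.

Group the variables into $g=\lceil\nu/b\rceil$ blocks of $b=\lceil2\log_2\nu\rceil$ bits. By the prime number theorem there are enough primes for Lemma 8. That lemma gives a function $E$ with $\min E=\min P$ and

$$N=2^{\nu/(\ell(k+1))+o(\nu)},\qquad K,\Lambda,U\le2^{o(\nu)}.$$

ad 1: Take $\ell=1$ and the coordinates of Lemma 4. Each $(y_\kappa^\pm,0,\dots,0)$ is a nonzero multiple of $e_1^T$, and hence a ridge vector.

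ad 2: Take $\ell=r$ and the norm (4), where $Y$ consists of $\{-2,\dots,2\}^r$ and all $y_\kappa^\pm$. Its unit ball has $2^{o(\nu)}$ vertices with $o(\nu)$ bits each, and Lemma 5 applies.

In both cases Lemma 7 produces $M=2^{\nu/(\ell(k+1))+o(\nu)}$ weighted points with $O(\log M)$ bits each, in time $M^{1+o(1)}$. Moreover $\sigma\ge M^{-O(1)}$. An approximation of $\min f$ within $\sigma/10$ determines the integer $\min E$, and with it the answer to Max-SAT. Substituting this value of $M$ into the assumed running times gives the stated bounds. q.e.d.

## 6 Algorithm for block norms

A median flat need not be spanned by demand points, so we need another finite list of candidates. We work in each of the $\binom nk$ charts $Z\mapsto F_Z$ obtained by permuting the coordinates. Regularity is no longer assumed.

The distance $d(x,F_Z)$ is the length of $\operatorname{res}(x)$ in the norm with unit ball

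$$B_A=\{\xi-As:(s,\xi)\in B\}.$$

For a set $J$ of $r$ vertices of $B$, let $\det_J(A)$ be the determinant of their images in $B_A$. If it is nonzero, let $\eta_J(A)$ be the row vector that equals $1$ on these images. Call $J$ *feasible* if $\det_J(A)\ne0$ and $\eta_J(A)\le1$ on $B_A$. Every facet of $B_A$ arises from a feasible set, so

$$d(x,F_Z)=\max_{J\text{ feasible}}\eta_J(A)\operatorname{res}(x).\tag{10}$$

Let $\mathcal P$ consist of the following polynomials in $Z$, for all $J$ and $J'$, all vertices $(s,\xi)$ of $B$, and all $m$:

$${\det}_J,\qquad{\det}_J\cdot\big(1-\eta_J(A)(\xi-As)\big),\qquad{\det}_J{\det}_{J'}\cdot\big(\eta_J(A)-\eta_{J'}(A)\big)\operatorname{res}(x_m).$$

These are $G^{O(1)}M$ polynomials of bounded degree in $D$ variables. A *cell* is the set of all $Z$ at which they have a prescribed sign vector, provided that this set is nonempty.

Fix an order of the sets $J$. On a cell $S$ the feasible sets do not change, and neither does the first set $J(m)$ attaining the maximum (10) for $x_m$. So $f$ agrees on $S$ with the rational function

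$$f_S(Z)=\sum_{J\text{ feasible}}\eta_J(A)\sum_{m:\,J(m)=J}w_m\operatorname{res}(x_m).$$

Let $q_S$ be the sum of the squares of those members of $\mathcal P$ that vanish on $S$. Let $V_S$ be the set where $q_S=0$ and $\det_J\ne0$ for all $J$ that are feasible on $S$. The cell $S$ is relatively open in $V_S$.

**Lemma 9** *Suppose that the list $\mathcal C$ contains, for every chart and every cell $S$, a point from each component of the set of local minimizers of $f_S$ on $V_S$. Then every component $\Omega$ of a sublevel set of $f$ contains a member of $\mathcal C$ that minimizes $f$ on $\Omega$.*

Proof: Let $f^*$ be the minimum of $f$ on $\Omega$, and take a chart containing a minimizer. Among the minimizers in this chart choose $Z^*$ at which as many members of $\mathcal P$ as possible vanish. Let $S$ be its cell.

The point $Z^*$ is a local minimizer of $f$, and hence of $f_S$ on $V_S$. Let $\Sigma$ be its component in the set of these local minimizers. A function on a subset of $R^D$ has only countably many locally minimal values, since each is its minimum on some rational ball. By continuity and connectedness, $f_S=f^*$ on $\Sigma$.

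The set $\Sigma$ is semialgebraic and connected, so it is path connected. Suppose that a path in $\Sigma$ starting at $Z^*$ leaves $S$. At its first point outside $S$, all polynomials that vanish on $S$ still vanish, and at least one more does. By continuity of $f$, this point lies in $\Omega$ and has value $f^*$. This contradicts the choice of $Z^*$.

Thus $\Sigma\subset S$, and every point of $\Sigma$ minimizes $f$ on $\Omega$. q.e.d.

We use three published tools.

- (A) For $s$ polynomials of bounded degree in $D$ variables, $O(s^D)$ operations suffice to compute $O(s^D)$ points meeting all cells [BPR06, Theorem 13.22]. This does not include evaluating all the polynomials at all the points. The coordinates are algebraic of bounded degree and may involve infinitesimals. One sign test of bounded degree at such a point takes constant time.
- (B) In a fixed number of variables, one can eliminate quantifiers and compute a point in each component of a semialgebraic set in time polynomial in the size of the formula and the degrees [BPR06, Chapters 13 and 14].
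- (C) After $O(M^{n+\varepsilon})$ preprocessing of $M$ weighted points in $R^n$, for any fixed $\varepsilon>0$, the total weight in a query simplex can be found in $\log^{O(1)}M$ time [CSW92]. Relatively open simplices of any dimension are handled by symbolic perturbation.

**Algorithm**

Input: the vertices of $B$, the points $x_m$ and the weights $w_m$

Output: a median $k$-flat

1. Build the structure (C), using as weights the entries of $w_m(1,x_m)$ and the products of two entries of $(1,x_m)$.
2. In every chart compute sample points of all cells by (A). For each sample point, with cell $S$:
   1. Compute $f_S$ and $q_S$ by range queries.
   2. By (B), add to $\mathcal C$ a point from each component of the set of local minimizers of $f_S$ on $V_S$.
3. Evaluate $f$ at all members of $\mathcal C$ by range queries, and return a best one.

**Theorem 3** *Let $1\le k\le n-2$.*

1. *The algorithm finds a median $k$-flat in time $G^{O(1)}M^D\log^{O(1)}M$ on a real RAM.*
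2. *Every sublevel set of $f$ has at most $G^{O(1)}M^D$ components.*

Proof: Correctness follows from Lemma 9. Step 1 is within the time bound, because $D-n=k(r-1)\ge1$.

For a given $Z$ the residual is affine in $x$. So the condition that $J$ is the first maximizer in (10) is described by $G^{O(1)}$ linear equations and inequalities in $x$. The same holds for the condition that a polynomial of the third kind vanishes. Within a box containing the demand points, each such region splits into $G^{O(1)}$ relatively open simplices.

The coefficients of $f_S$ and $q_S$ are determined by the sums, over these regions, of the weights from step 1, together with the $G^{O(1)}$ polynomials of the first two kinds. Step 2.1 therefore takes $G^{O(1)}\log^{O(1)}M$ time, and so does one evaluation of $f$.

The local minimizers of $f_S$ on $V_S$ are defined by a first-order formula with a bounded number of variables, whose size and degrees are $G^{O(1)}$. So step 2.2 takes $G^{O(1)}$ time and yields $G^{O(1)}$ candidates of algebraic degree $G^{O(1)}$.

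There are $G^{O(1)}M^D$ sample points. This bounds the running time and also the size of $\mathcal C$. By Lemma 9, the latter bound gives part 2. q.e.d.

## 7 Concluding remarks

For block norms, points and hyperplanes are exceptional among the flats. In every dimension between them the objective function can contain a concave term, and the algorithm of Section 6 has exponent $(k+1)(n-k)$. Unconditionally, this is the largest exponent that the number of components of a sublevel set attains for a fixed block norm. When the norm is part of the input, it is also the best exponent for the running time, unless Max-SAT has an $O(2^{(1-\varepsilon)\nu})$ algorithm for some $\varepsilon>0$.

The reduction is not tied to satisfiability. For fixed $g$, apply Lemma 8 with $q=2$ and $\ell=r$, where $P$ counts the nonadjacent pairs among $g$ chosen vertices of a graph with $V$ vertices. This expresses the search for a $g$-clique by $O(V^{g/D+5})$ demand points and a norm with boundedly many vertices. Algorithms for median flats with exponents $o(D)$ would thus give algorithms for cliques with exponents $o(g)$.

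Two questions remain open. For a *fixed* rational block norm we have only placed the exponent between $k+1$ (conditionally) and $(k+1)(n-k)$. For rectangular median lines in $R^3$, in particular, we do not know where it lies between $2$ and $4$. Also, our instances use weights that differ by polynomial factors, and the exponent for equal weights may be smaller.
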